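# Generic differentiability of joint chance constraints: the exact dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimality conditions and gradient methods for chance-constrained problems rely on a differentiable, or at least Lipschitz continuous, probability function. We determine exactly when these properties are generic. We consider finitely many smooth, possibly non-convex inequalities with $n$ decision variables in a compact convex set with interior points. The $d\ge 2$ random parameters have a bounded, compactly supported and piecewise continuous density. If $n<\binom{2d-1}{d}-d$, then for an open and dense set of constraint functions the probability function is continuously differentiable at every decision. For these constraints, the gradients of a standard smoothing converge uniformly to its gradient. If $n\ge\binom{2d-1}{d}-d$, there is a non-empty open set of constraint functions whose probability function is not even locally Lipschitz continuous. The main step is to show that the polynomials of large degree in $d\ge3$ variables with a non-rational singularity at the origin have codimension exactly $\binom{2d-1}{d}$.

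## 1 Introduction

The subject of this work is the probability function $\varphi$ in the joint chance-constrained problem

$$
\min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P_{\delta\sim\zeta}\big(g_j(x,\delta)\ge0\ \ \forall j=1,\dots,\mathcal J\big)\ge p, \tag{P}
$$

where $\mathcal X\subseteq\mathbb R^n$, $g_j:\mathbb R^n\times\mathbb R^d\to\mathbb R$, and $\zeta$ is a continuous distribution on $\mathbb R^d$. Background can be found in Prékopa [1995].

Bernhard et al. [2024] treat (P) without convexity by smoothing and penalization. They point out that $\varphi$ may fail to be Lipschitz continuous even for very simple data, so that (P) need not have KKT-conditions. They ask for meaningful conditions that guarantee Lipschitz continuity in their non-convex setting, and for a convergence result for KKT-points of the smoothed problems. Behind both questions lies a more basic one: is an irregular probability function an accident of special data, or can it survive every small perturbation of the model?

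We answer this question for $C^\infty$ constraints, $d\ge2$, compact convex sets $\mathcal X$ with interior points, and bounded, compactly supported, piecewise continuous densities. The answer is governed by the number

$$
n^*(d):=\binom{2d-1}{d}-d .
$$

| $d$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| $n^*(d)$ | 1 | 7 | 31 | 121 | 456 | 6427 | 92368 |

For $n<n^*(d)$, an open and dense set of constraint functions yields a probability function that is continuously differentiable on all of $\mathcal X$. For $n\ge n^*(d)$, Lipschitz continuity fails on a non-empty open set of constraint functions. The threshold grows like $4^d/\sqrt d$. It depends neither on the density nor on the number of inequalities.

The classical gradient formulas express $\nabla\varphi$ by surface or volume integrals (Uryasev [1995], Kibzun and Uryasev [1998]). They require $\nabla_\delta g_j\neq0$ on the constraint surface. This requirement cannot be met for all decisions by perturbing the data, not even for $n=1$ (Example 1).

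A second line of work uses Gaussian or related distributions together with structure in $\delta$. Linear systems are treated by Henrion and Möller [2012], and convex ones by van Ackooij and Henrion [2017] and Hantoute et al. [2019]. Non-convex quadratic forms are covered by van Ackooij and Pérez-Aros [2020]. Recently, van Ackooij et al. [2026] gave sufficient conditions for a Lipschitz continuous gradient. In the analysis of approximation methods, regularity of the probability function is often an assumption (Hong et al. [2011], Shan et al. [2014]). Our point of view is that of generic nonlinear optimization (Jongen et al. [2000]).

The closest results come from algebraic geometry. Aizenbud and Avni [2016] showed that flat algebraic maps whose fibers have rational singularities push smooth compactly supported $p$-adic measures forward to continuous densities. Reiser [2018] treated the real case; see also Glazer et al. [2022]. Cluckers and Mustață [2019] characterized rational hypersurface singularities by an integrability exponent, which we use to formulate our regularity condition. These works do not say how many parameters a family needs before a non-rational singularity becomes unavoidable. For $d=3$, this number can be read off from the classification of simple singularities (Arnold et al. [1985]). For general $d$, conditions on the rank of the Hessian, as used by Eckl and Pukhlikov [2012], give a lower bound that is quadratic in $d$. We are not aware of an earlier determination of the exact value.

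Chapter 2 introduces the setting and the regularity condition. Chapter 3 shows that this condition gives differentiability and convergence of the smoothing and penalty approximations. Chapter 4 contains the main step, the computation of the codimension. The threshold is proved in Chapter 5, and Chapter 6 concludes.

## 2 Smoothing and a regularity condition for joint chance constraints

The following assumption is in force in Chapters 2, 3 and 5.

**Assumption 1.** *We have $n,\mathcal J\ge1$ and $d\ge2$. The set $\mathcal X$ is compact and convex with non-empty interior. The distribution $\zeta$ has a bounded density $\rho$ that vanishes outside a compact cube $\Delta$. There are finitely many $b_l\in C^\infty(\mathbb R^d)$, with $\nabla b_l\ne0$ on $\{b_l=0\}$, such that $\rho$ is continuous outside their zero sets.*

This covers uniform and truncated Gaussian distributions on full-dimensional polytopes and ellipsoids. The tuple $\mathbf g=(g_1,\dots,g_{\mathcal J})$ belongs to $\mathcal G:=C^\infty(\mathbb R^n\times\mathbb R^d,\mathbb R^{\mathcal J})$. We equip $\mathcal G$ with the topology of uniform convergence of each derivative on compact sets. The letter $C$ denotes positive constants that may change from line to line.

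Following Bernhard et al. [2024], we put $g_j^-=\max\{0,-g_j\}$ and smooth $\varphi$ by

$$
\varphi_\beta(x):=\int_\Delta h\Big(-\beta\sum_{j}g_j^-(x,\delta)^2\Big)\rho(\delta)\,d\delta,\qquad\beta>0 .
$$

Here $h\in C^1(\mathbb R)$ satisfies $h(0)=1$, $h(-\infty)=0$ and $0\le h'(y)\le Ce^{y}$ for $y\le0$. The scaled and shifted hyperbolic tangent in their computations has these properties. By dominated convergence, $\varphi_\beta\to\varphi$ pointwise as $\beta\to\infty$.

A generic theory has to admit singular constraint surfaces, as the next example shows.

**Example 1.** Let $n=1$ and $g_1=x+\delta_1^2+\dots+\delta_{d-1}^2-\delta_d^2$. The map $(x,\delta)\mapsto(g_1,\nabla_\delta g_1)$ has a non-degenerate zero at the origin. Hence every nearby constraint has a singular surface for some decision close to $0$.

To describe the admissible singularities, we fix the constants

$$
B:=\binom{2d-1}{d},\qquad D:=4dB^2,\qquad \kappa:=1+\frac1{2B^2},\qquad \eta:=\frac1{4B^2}.
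$$

Let $\mathcal P_D(\mathbb K)$ be the space of polynomials of degree at most $D$ in $y_1,\dots,y_d$ over a field $\mathbb K$. We write $M$ for its dimension and $\mathcal P_D:=\mathcal P_D(\mathbb R)$. Note that $B$ is the number of monomials of degree less than $d$.

**Definition 1 (Mild polynomial).** For $f\in\mathcal P_D(\mathbb C)$ let $Q_f:=(f,(\partial_1f)^2,\dots,(\partial_df)^2)$ and

$$
c(f):=\sup\{c\ge0:\ \|Q_f\|^{-2c}\text{ is integrable near }0\in\mathbb C^d\}.
$$

We call $f$ *mild* if $c(f)>\kappa$.

The number $c(f)$ is the invariant of Cluckers and Mustață [2019]. For $f\neq0$ with $f(0)=0$, they prove that $c(f)>1$ holds exactly if the complex hypersurface $\{f=0\}$ has at worst a rational singularity at $0$. Our proofs do not need this interpretation.

We also have to exclude that two surfaces share a piece. Write $[\,\cdot\,]_D$ for truncation after degree $D$, and let $\mathcal W\subseteq\mathcal P_D^2$ be the closure of

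$$
\{(f,[af]_D):\ f\in\mathcal P_D,\ f(0)=0,\ a\in\mathcal P_{D-1}\}.
$$

Finally, $T_{x,\delta}g\in\mathcal P_D$ denotes the Taylor polynomial of $y\mapsto g(x,\delta+y)$ at $0$.

**Definition 2 (Regular constraints).** A tuple $\mathbf g\in\mathcal G$ is *regular* if the following conditions hold for all $(x,\delta)\in\mathcal X\times\Delta$.

- (R1) $T_{x,\delta}g_j$ is mild for all $j$.
- (R2) $(T_{x,\delta}g_i,T_{x,\delta}g_j)\notin\mathcal W$ for all $i<j$, and $(T_{x,\delta}b_l,T_{x,\delta}g_j)\notin\mathcal W$ for all $l,j$.

**Remark 1.** Condition (R1) holds wherever $g_j\ne0$ or $\nabla_\delta g_j\ne0$. It also holds wherever $\nabla^2_\delta g_j$ has rank at least $3$. Indeed, at a critical point three partial derivatives are then part of a coordinate system, which gives $c(T_{x,\delta}g_j)\ge3/2$. Condition (R2) holds wherever one of the two functions is non-zero or their $\delta$-gradients are linearly independent.

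We use three published results.

**Fact A** (Demailly and Kollár [2001, Main Theorem 0.2], applied to $\log\|Q_f\|$). *If $0<c<c(f^0)$, there is a neighborhood $\Omega$ of $0\in\mathbb C^d$ such that $\int_\Omega\|Q_f\|^{-2c}$ is bounded uniformly for $f$ near $f^0$.*

**Fact B** (Yomdin [1987], Gromov [1987]; see Burguet [2008]). *Let $r\ge1$, and let $S\subseteq[-1,1]^a$ be compact and semialgebraic of dimension at most $d$. Then $S$ is the union of the images of at most $C$ maps $(0,1)^d\to S$ of class $C^r$ whose derivatives up to order $r$ are bounded by $C$. The constant depends only on $a,d,r$ and on the number and degrees of the polynomials describing $S$.*

**Fact C** (Hironaka [1964]; see Demailly and Kollár [2001, Section 1]). *Let $f\ne0$ and $Q_f(0)=0$. There are a smooth variety $Y$ and a proper birational morphism $\pi:Y\to\mathbb C^d$ such that*

$$
c(f)=\min_E\frac{A_E}{N_E},\qquad A_E:=1+\operatorname{ord}_E\det\operatorname{Jac}\pi,\qquad N_E:=\operatorname{ord}_E(Q_f\circ\pi).
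$$

*The minimum runs over the finitely many prime divisors $E\subset Y$ that meet $\pi^{-1}(0)$ and have $N_E>0$.*

Here and below, the order of a vector is the smallest order of its components.

**Lemma 1.** *The regular tuples form an open subset of $\mathcal G$. A regular tuple satisfies (R1) and (R2) on $\mathcal X'\times\Delta'$ for some compact convex neighborhood $\mathcal X'$ of $\mathcal X$ and some compact cube $\Delta'$ with $\Delta\subset\operatorname{int}\Delta'$.*

*Proof.* The mild polynomials form an open set by Fact A, and $\mathcal W$ is closed. The Taylor polynomials depend continuously on $(\mathbf g,x,\delta)$, and $\mathcal X\times\Delta$ is compact. ∎

## 3 Theory for regular constraints

In this chapter $\mathbf g$ is regular, and $\mathcal X',\Delta'$ are as in Lemma 1.

### 3.1 Volume estimates

We first turn the complex integrability condition into a uniform real estimate.

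**Lemma 2.** *Let $\mathcal K\subset\mathcal P_D$ be a compact set of mild polynomials. There are $r_0,C>0$ such that*

$$
\operatorname{vol}\{y\in[-r_0,r_0]^d:\ \|Q_f(y)\|\le\epsilon\}\le C\epsilon^\kappa\qquad\text{for all }f\in\mathcal K,\ \epsilon>0 .
$$

*Proof.* By compactness, it suffices to treat $f$ near a fixed $f^0\in\mathcal K$ and small $\epsilon$. Choose $c\in(\kappa,c(f^0))$ and an integer $r\ge2$ with $c-d/r\ge\kappa$. Fact A and Markov's inequality give an open set $\Omega\ni0$ with

$$
\operatorname{vol}_{2d}\{z\in\Omega:\|Q_f(z)\|\le\epsilon\}\le C\epsilon^{2c}. \tag{1}
$$

Take $r_0\le1$ with $[-r_0,r_0]^d\subset\Omega$. Let $S$ be the set in the statement and $v$ its volume. We may assume $v>0$.

Apply Fact B to $\{(y,Q_f(y)/\epsilon):y\in S\}$. The resulting constant does not depend on $f$ or $\epsilon$. By the area formula, one of the maps $(\sigma_1,\sigma_2)$ satisfies $|\det\operatorname{Jac}\sigma_1(w_0)|\ge v/C$ at some point $w_0$. By construction, $Q_f\circ\sigma_1=\epsilon\sigma_2$.

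Let $\omega$ be the Taylor polynomial of degree $r-1$ of $w\mapsto\sigma_1(w_0+w)$. The polynomial map $Q_f\circ\omega$ has bounded degree and bounded coefficients. Its coefficients of degree less than $r$ are Taylor coefficients of $\epsilon\sigma_2$, so they are $O(\epsilon)$. Hence $\|Q_f\circ\omega\|\le C\epsilon$ on the complex ball $W=\{\|w\|\le\epsilon^{1/r}\}$. Moreover, $\omega(W)\subset\Omega$ for small $\epsilon$.

The function $|\det\operatorname{Jac}\omega|^2$ is subharmonic. By Bézout's theorem, each point has at most $r^d$ non-degenerate preimages under $\omega$. With (1), we obtain

$$
v^2\epsilon^{2d/r}\le C\int_W|\det\operatorname{Jac}\omega|^2\le C\operatorname{vol}_{2d}\omega(W)\le C\epsilon^{2c}.
$$

Thus $v\le C\epsilon^{c-d/r}\le C\epsilon^\kappa$. ∎

The next lemma says that points with a small gradient make up only a small part of a thin layer around the constraint surface.

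**Lemma 3.** *There is a constant $C$ such that for all $j$, all $x\in\mathcal X'$ and all $\epsilon,\tau>0$,*

$$
\operatorname{vol}\{\delta\in\Delta':\ |g_j|+\|\nabla_\delta g_j\|^2\le\epsilon\}\le C\epsilon^{1+\eta}, \tag{2}
$$

$$
\operatorname{vol}\{\delta\in\Delta:\ |g_j|\le\epsilon,\ \|\nabla_\delta g_j\|\le\tau\}\le C\epsilon\,(\epsilon+\tau^2)^{\eta}. \tag{3}
$$

*Proof.* For (2), we may assume that $\epsilon$ is small. Divide $\Delta'$ into $O(\epsilon^{-d/(D+1)})$ cubes of side at most $\epsilon^{1/(D+1)}$. On each cube, replace $g_j(x,\cdot)$ by its Taylor polynomial at the center. This changes the function by $O(\epsilon)$ and its gradient by $O(\epsilon^{1/2})$. The Taylor polynomials over $\mathcal X'\times\Delta'$ form a compact set of mild polynomials. By Lemma 2, each cube contributes at most $C\epsilon^\kappa$. Since $\kappa-d/(D+1)\ge1+\eta$, this proves (2).

For (3), we may assume that $\tau$ is bounded, because the gradient is bounded. The points with $\|\nabla_\delta g_j\|\le\sqrt\epsilon$ are covered by (2). The others lie in the sets

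$$
S_\sigma=\{\delta\in\Delta:\ |g_j|\le\epsilon,\ \sigma/2<\|\nabla_\delta g_j\|\le\sigma\},\qquad\sigma=2^{-k}\tau\ge\sqrt\epsilon,\quad k\ge0 .
$$

Take a grid of cubes whose side is a small fixed multiple of $\sigma$. A cube that meets $S_\sigma$ lies in $\Delta'\cap\{|g_j|+\|\nabla_\delta g_j\|^2\le C\sigma^2\}$. By (2), these cubes have total volume at most $C\sigma^{2+2\eta}$.

On each of them, one partial derivative of $g_j$ has modulus at least $\sigma/(4\sqrt d)$. Therefore $\{|g_j|\le\epsilon\}$ fills at most a fraction $C\epsilon/\sigma^2$ of the cube. This gives $\operatorname{vol}S_\sigma\le C\epsilon\sigma^{2\eta}$, and summation over $\sigma$ proves (3). ∎

Let $\mathcal H^{d-1}$ denote the $(d-1)$-dimensional Hausdorff measure.

**Lemma 4.** *For $x\in\mathcal X'$, the sets $\Delta\cap\{g_i=g_j=0\}$ with $i<j$ and the sets $\Delta\cap\{b_l=g_j=0\}$ are $\mathcal H^{d-1}$-null.*

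*Proof.* By (2), the $\sigma$-neighborhood of $\Delta\cap\{g_i=0,\nabla_\delta g_i=0\}$ has volume $O(\sigma^2)$. So this set can be covered by $O(\sigma^{2-d})$ balls of radius $\sigma$, and it is $\mathcal H^{d-1}$-null.

Let $b$ be $g_i(x,\cdot)$ or $b_l$, and suppose the claim fails. Then there is a point $\delta\in\Delta$ with $\nabla b(\delta)\ne0$ that is a density point of $\{g_j=0\}$ within the hypersurface $\{b=0\}$. A smooth function vanishes to infinite order at a density point of its zero set. Otherwise, its lowest-order Taylor term would keep it non-zero on a small open cone.

In local coordinates whose first coordinate is $b$, we can therefore write $g_j=ab+\tilde g$, where $a$ is smooth and $\tilde g$ vanishes to infinite order at $\delta$. This contradicts (R2). ∎

### 3.2 Differentiability and smoothing

We now show that the classical surface formula remains valid in the presence of mild singularities. Let

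$$
S_j(x):=\{\delta\in\Delta:\ g_j=0,\ \nabla_\delta g_j\ne0,\ g_i>0\ \ \forall i\ne j\}.
$$

**Theorem 1.** *Let Assumption 1 hold and let $\mathbf g$ be regular. Then $\varphi$ is continuously differentiable on a neighborhood of $\mathcal X$, with*

$$
\nabla\varphi(x)=\sum_{j=1}^{\mathcal J}\int_{S_j(x)}\frac{\nabla_xg_j(x,\delta)}{\|\nabla_\delta g_j(x,\delta)\|}\,\rho(\delta)\,d\mathcal H^{d-1}(\delta). \tag{4}
$$

*Moreover, $\varphi_\beta\to\varphi$ and $\nabla\varphi_\beta\to\nabla\varphi$ uniformly on $\mathcal X$ as $\beta\to\infty$.*

*Proof.* Put $\epsilon=\beta^{-1/2}$. We have $\nabla\varphi_\beta=\sum_j\int_\Delta K_j\,\nabla_xg_j\,\rho\,d\delta$, where

$$
0\le K_j:=2\beta g_j^-\,h'\Big(-\beta\sum_i(g_i^-)^2\Big)\le C\epsilon^{-1}e^{-|g_j|/\epsilon}.
$$

By (3), for all $x\in\mathcal X'$ and $\tau>0$,

$$
\int_{\Delta\cap\{\|\nabla_\delta g_j\|\le\tau\}}K_j\,d\delta\le C\int_0^\infty e^{-z}z\,(z\epsilon+\tau^2)^\eta\,dz\le C(\epsilon+\tau^2)^\eta . \tag{5}
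$$

Let $x^k\to\bar x$ in $\mathcal X'$ and $\beta^k\to\infty$. Fix $j$ and $\tau$. Choose a continuous function $\chi:\mathbb R^d\to[0,1]$ that equals $0$ where $\|\nabla_\delta g_j(\bar x,\cdot)\|\le\tau$ and equals $1$ where this norm is at least $2\tau$. We claim that, along $(x^k,\beta^k)$,

$$
\int_\Delta\chi K_j\nabla_xg_j\,\rho\,d\delta\ \longrightarrow\ \int_{S_j(\bar x)}\chi\,\frac{\nabla_xg_j}{\|\nabla_\delta g_j\|}\,\rho\,d\mathcal H^{d-1}. \tag{6}
$$

On compact sets where $g_j(\bar x,\cdot)\neq0$, the kernel $K_j$ tends to zero uniformly. By a partition of unity, it suffices to work near a point with $g_j=0$ and, say, $\partial g_j/\partial\delta_1\ne0$. There we use the coordinates $z=-g_j(x^k,\delta)/\epsilon^k$ and $\xi=(\delta_2,\dots,\delta_d)$. The measure $K_j\,d\delta$ becomes

$$
2z\,h'\Big(-z^2-\beta^k\sum_{i\ne j}(g_i^-)^2\Big)\,\Big|\frac{\partial g_j}{\partial\delta_1}\Big|^{-1}dz\,d\xi,\qquad z>0,
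$$

and its density is bounded by $Cze^{-z^2}$. For fixed $(z,\xi)$, the corresponding point $\delta$ converges to the point $\delta(\xi)$ of the surface $\{g_j(\bar x,\cdot)=0\}$.

If $\delta(\xi)\notin\Delta$, then $\rho$ vanishes near this point. For almost every other $\xi$, Lemma 4 shows that $\rho$ is continuous at $\delta(\xi)$ and that $g_i(\bar x,\delta(\xi))\ne0$ for all $i\ne j$. The factor $h'(\cdots)$ then tends to $h'(-z^2)$ if all these values are positive, and to $0$ otherwise. We have $\int_0^\infty2zh'(-z^2)\,dz=1$, and on the surface $d\xi/|\partial g_j/\partial\delta_1|=d\mathcal H^{d-1}/\|\nabla_\delta g_j\|$. Dominated convergence proves (6).

The same argument applies with $1$ in place of $\nabla_xg_j$. Since $\int_\Delta K_j\,d\delta$ stays bounded by (5), Fatou's lemma for $\tau\to0$ shows that the integrals in (4) converge absolutely. By (5), the part of the integral that carries the factor $1-\chi$ has upper limit at most $C\tau^{2\eta}$ in norm. Letting $\tau\to0$, we find that $\nabla\varphi_{\beta^k}(x^k)$ converges to the right-hand side of (4) at $\bar x$.

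The sequences were arbitrary and $\mathcal X'$ is compact. Hence this right-hand side is continuous, and $\nabla\varphi_\beta$ converges to it uniformly on $\mathcal X'$. Together with the pointwise convergence $\varphi_\beta\to\varphi$, this proves all claims. ∎

For Lipschitz continuity alone, the density need not be piecewise continuous or even known.

**Corollary 1.** *Let $\mathbf g$ be regular. There is a constant $C$ such that, for every probability density on $\Delta$ bounded by $\bar\rho$, the associated probability function is $C\bar\rho$-Lipschitz on $\mathcal X$. The same holds for the infimum over any non-empty family of such densities.*

*Proof.* Let $L$ be a Lipschitz constant in $x$ for all $g_j$ on $\mathcal X\times\Delta$. The events belonging to $x$ and $x'$ differ only within $\bigcup_j\{|g_j(x,\cdot)|\le L\|x-x'\|\}$. By (3), this set has volume at most $C\|x-x'\|$ in $\Delta$. ∎

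### 3.3 Penalization

Bernhard et al. [2024] compute stationary points of

$$
\min_{x\in\mathcal X}\ g_0(x)+\frac\lambda2\max\{0,p-\varphi_\beta(x)\}^2. \tag{$P_{\beta,\lambda}$}
$$

With Theorem 1, the usual argument for quadratic penalties applies to both limits at once. We write $N_{\mathcal X}$ for the normal cone.

**Corollary 2.** *Let $\mathbf g$ be regular and $g_0\in C^1$. Let $x^k$ be stationary for $(P_{\beta^k,\lambda^k})$, where $\beta^k,\lambda^k\to\infty$, and let $\bar x$ be an accumulation point. Then at least one of the following holds.*

- *A) $\bar x$ is a KKT-point of (P). That is, $\varphi(\bar x)\ge p$, and some $\nu\ge0$ satisfies $\nu(\varphi(\bar x)-p)=0$ and $\nu\nabla\varphi(\bar x)-\nabla g_0(\bar x)\in N_{\mathcal X}(\bar x)$.*
- *B) $\varphi(\bar x)\le p$ and $\nabla\varphi(\bar x)\in N_{\mathcal X}(\bar x)$. That is, $\bar x$ is stationary for the maximization of $\varphi$ over $\mathcal X$.*

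*Proof.* Pass to a subsequence with $x^k\to\bar x$, and put $\nu^k=\lambda^k\max\{0,p-\varphi_{\beta^k}(x^k)\}$. Stationarity means

$$
\nu^k\nabla\varphi_{\beta^k}(x^k)-\nabla g_0(x^k)\in N_{\mathcal X}(x^k).
$$

By Theorem 1, $\varphi_{\beta^k}(x^k)\to\varphi(\bar x)$ and $\nabla\varphi_{\beta^k}(x^k)\to\nabla\varphi(\bar x)$. If $\nu^k\to\infty$, then $\varphi(\bar x)\le p$, and division by $\nu^k$ gives B). Otherwise, a subsequence of $\nu^k$ has a finite limit $\nu$. Then $\lambda^k\to\infty$ forces $\varphi(\bar x)\ge p$, and $\varphi(\bar x)>p$ forces $\nu=0$. Passing to the limit gives A). ∎

## 4 The codimension of the non-mild polynomials

It remains to find out how restrictive (R1) is. If the $B$ coefficients of $f$ of degree less than $d$ vanish, then $\|Q_f(y)\|=O(\|y\|^d)$ and hence $c(f)\le1$. We show that mildness cannot be destroyed by fewer than $B$ conditions.

The idea is to count. A divisor with a small quotient $A_E/N_E$ gives a thin curved box on which $f$ is very small. For a fixed box, this imposes linear conditions on $f$, which can be counted by lattice points. Such counts go back to de Fernex et al. [2004], and Zhuang [2020] uses them for exponential estimates. The difficulty here is that the box moves with $f$. We show that its freedom of movement never outweighs the conditions imposed beyond $B$.

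In this chapter $d\ge3$ and $s:=d-1$. We fix $f\in\mathcal P_D(\mathbb C)$ with the following properties.

**Assumption 2.** *We have $f(0)=0$ and $\nabla f(0)=0$. The field generated by the coefficients of $f$ has transcendence degree greater than $M-B$ over $\mathbb Q$.*

This assumption is invariant under invertible linear changes of $y$ with rational coefficients.

### 4.1 Derivations

Let $\mathbb K\supseteq\mathbb C$ be a field. Derivations $\theta$ of $\mathbb K$ act on polynomials and formal power series coefficient by coefficient. The set

$$
\mathcal T_{\mathbb K}:=\{\theta f:\ \theta\text{ is a derivation of }\mathbb K\}
$$

is a $\mathbb K$-subspace of $\mathcal P_D(\mathbb K)$. In characteristic zero, a derivation can be prescribed arbitrarily on algebraically independent elements. Assumption 2 therefore gives

$$
\operatorname{codim}\mathcal T_{\mathbb K}\le B-1 . \tag{7}
$$

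The first consequence is a variant of the integral dependence arguments of Teissier [1973].

**Lemma 5.** *Every non-zero arc $\gamma\in(z\mathbb C[[z]])^d$ satisfies $\operatorname{ord}\nabla f(\gamma)\le(B-2)\operatorname{ord}\gamma$. In particular, $0$ is an isolated critical point of $f$.*

*Proof.* Let $a=\operatorname{ord}\nabla f(\gamma)\le\infty$ and $q=\operatorname{ord}\gamma=\operatorname{ord}\gamma_i$. Differentiation with respect to $z$ shows that $\operatorname{ord}f(\gamma)\ge a+q$. Hence

$$
(\theta f)(\gamma)=\theta\big(f(\gamma)\big)-\nabla f(\gamma)^T\theta\gamma
$$

has order at least $a+q$ for every derivation $\theta$ of $\mathbb C$. By (7), $\mathcal T_{\mathbb C}$ contains a non-zero polynomial in $y_i$ alone of degree at most $B-1$. Its order along $\gamma$ is at most $(B-1)q$, which proves the inequality. A non-isolated critical point would lie on an arc with $a=\infty$. ∎

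Let $E$ be one of the divisors in Fact C. The set $\pi(E)$ is connected, contains $0$ and consists of critical points. So $\pi(E)=\{0\}$ and $q_E:=\operatorname{ord}_E\pi\ge1$. Lemma 5, applied to an arc transversal to $E$ at a general point, gives

$$
N_E\le2(B-2)q_E . \tag{8}
$$

### 4.2 Charts

The next definition formalizes the curved boxes. For a field $\mathbb K\supseteq\mathbb C$ and an integer $q\ge1$, put

$$
R=\mathbb K[[t^{1/q}]],\qquad\mathcal O=R[[u_1,\dots,u_s]],\qquad\mathcal O_i=R[[u_{i+1},\dots,u_s]].
$$

In the rest of this chapter, $\partial_j=\partial/\partial u_j$, and $|\cdot|$ denotes the sum of the entries of a vector.

**Definition 3 (Chart).** A *chart* consists of $\mathbb K$, $q$, a vector $\phi\in\mathcal O^s$, and numbers $e_1\ge\dots\ge e_s\ge e_{s+1}:=0$ and $m$ in $\frac1q\mathbb Z$, such that

- (C1) $\phi_i=t^{e_i}u_i+\psi_i$ with $\psi_i\in\mathcal O_i$ for all $i$,
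- (C2) $\partial_j\phi\in t^{e_j}\mathcal O^s$ for all $j$,
- (C3) $F:=f(t\phi_1,\dots,t\phi_s,t)\in t^m\mathcal O$ and $m-|e|>d-1/B$.

The chart is *centered* if $e=0$ or $\partial_1F\in u_1\mathcal O$.

**Lemma 6.** *If a divisor $E$ from Fact C satisfies $\operatorname{ord}_E(f\circ\pi)>A_E-q_E/B$, then there is a chart after a permutation of the variables $y_i$.*

*Proof.* Let $q=q_E$ and $\mathbb K=\mathbb C$. After a permutation, $\pi_d$ has order $q$ along $E$. Near a general point of $E$, choose analytic coordinates $(z,u)$ with $E=\{z=0\}$ and $\pi_d=z^q=:t$. Then $\pi=(t\phi,t)$ with analytic $\phi$. Writing $\operatorname{Jac}\phi$ for the Jacobian with respect to $u$, we have

$$
A_E=qd+\operatorname{ord}_z\det\operatorname{Jac}\phi . \tag{9}
$$

After moving the base point along $E$, every non-zero minor of $\operatorname{Jac}\phi$ is a power of $z$ times a unit. Thus, for each $a\le s$, the ideal generated by the $a\times a$ minors is generated by a power of $z$. This property is invariant under changes of the coordinates $u$ over $R$.

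We establish (C1) and (C2) by descending induction on $i$. Suppose that $e_{i+1}\ge\dots\ge e_{s+1}$ have been chosen, that (C1) and (C2) hold for all indices greater than $i$, and that $\partial_j\phi\in t^{e_{i+1}}\mathcal O^s$ for $j\le i$. For $i=s$ this holds trivially.

Let $H$ be the upper left $i\times i$ block of $\operatorname{Jac}\phi$. Then $\operatorname{Jac}\phi$ is the product of an invertible matrix and $\operatorname{diag}(H,t^{e_{i+1}},\dots,t^{e_s})$. The entries of $H$ are divisible by $t^{e_{i+1}}$. Consequently, the ideal of minors of size $s-i+1$ equals $t^{e_{i+1}+\dots+e_s}$ times the ideal of entries of $H$. The latter is therefore generated by some $t^{e_i}$ with $e_i\ge e_{i+1}$.

Since $\mathcal O$ is a local ring, one entry of $H$ is $t^{e_i}$ times a unit. After permuting $y_1,\dots,y_i$ and $u_1,\dots,u_i$, this entry is $\partial_i\phi_i$. Put $\psi_i=\phi_i|_{u_1=\dots=u_i=0}$. The series $t^{-e_i}(\phi_i-\psi_i)$ lies in $\mathcal O$, vanishes at $u=0$, and has a unit as its $u_i$-derivative. We take it as the new coordinate $u_i$. Each new partial derivative is the old one plus a multiple of the old $\partial_i$, so the induction hypothesis holds for $i-1$.

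In the end, (9) gives $A_E=q(d+|e|)$. Hence (C3) holds with $m=\operatorname{ord}_E(f\circ\pi)/q$. ∎

Next we widen the box until it contains a zero of $\partial_1F$, and move its center there.

**Lemma 7.** *If there is a chart, then there is a centered chart after an invertible rational linear change of $y_1,\dots,y_s$.*

*Proof.* Suppose that $e\ne0$, and let $l$ be the index with $e_1=\dots=e_l>e_{l+1}$. We enlarge $q$ whenever necessary.

*Step 1: Straightening.* For $i\le l$, let $\psi_i^0=\psi_i|_{u_1=\dots=u_l=0}$. By (C2), $\psi_i-\psi_i^0$ is divisible by $t^{e_1}$. We take $u_i+t^{-e_1}(\psi_i-\psi_i^0)$, $i\le l$, as new coordinates. This triangular change preserves (C2), because $e_1$ is the largest exponent. So we may assume that all $\psi_i$ lie in $\mathcal O_l$. Then $F=\sum_\alpha F_\alpha u_1^{\alpha_1}\cdots u_l^{\alpha_l}$ is a polynomial with coefficients $F_\alpha\in t^m\mathcal O_l$.

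*Step 2: Widening.* Define

$$
\mu=\min\Big\{e_l-e_{l+1},\ \min_{|\alpha|\ge2}\frac{\operatorname{ord}_tF_\alpha-m}{|\alpha|-1}\Big\}\ge0 .
$$

Decrease $e_1,\dots,e_l$ and $m$ by $\mu$, and keep all $\psi_i$. This multiplies $F_\alpha$ by $t^{-\mu|\alpha|}$ and does not decrease $m-|e|$. By the choice of $\mu$, the result is again a chart.

If $\mu=e_l-e_{l+1}$, then either $e$ has become $0$ and we are done, or $l$ has increased and we return to Step 1. This happens at most $s$ times. Otherwise, the reduction of $G:=t^{-m}F$ modulo $t^{1/q}$ has degree at least $2$ in $u_1,\dots,u_l$. Apply the same general rational linear map to $(y_1,\dots,y_l)$ and to $(u_1,\dots,u_l)$. This preserves (C1)–(C3), and the reduction of $G$ then has degree at least $2$ in $u_1$.

*Step 3: Centering.* Let $\mathbb K_1$ be an algebraic closure of the fraction field of $\mathbb K[[u_2,\dots,u_s]]$. We regard $\partial_1G$ as a polynomial in $u_1$ over $\mathbb K_1[[t^{1/q}]]$. It splits over the field of Puiseux series. If all its roots had negative order, its reduction would be constant. Hence it has a root $w\in\mathbb K_1[[t^{1/q}]]$, after enlarging $q$.

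The derivations $\partial_2,\dots,\partial_s$ extend uniquely to commuting derivations of $\mathbb K_1$. With new variables $v_2,\dots,v_s$, the Taylor map

$$
\Theta:\mathbb K_1\to\mathbb K_1[[v_2,\dots,v_s]],\qquad\Theta a=\sum_\alpha\frac{\partial^\alpha a}{\alpha!}\,v^\alpha,
$$

is a ring homomorphism. It fixes $\mathbb K$ and turns $\partial_j$ into $\partial/\partial v_j$. Extend it coefficientwise in $t$ and $u_1$, and put

$$
\tilde\phi_1=t^{e_1}(v_1+\Theta w)+\Theta\psi_1,\qquad\tilde\phi_i=\Theta\phi_i\quad(i\ge2).
$$

This vector satisfies (C1) over $\mathbb K_1$ in the variables $v_1,\dots,v_s$. It satisfies (C2) because $e_1\ge e_j$ for all $j$. The associated series is $\tilde F=(\Theta F)|_{u_1=v_1+\Theta w}$, which is divisible by $t^m$. Its $v_1$-derivative at $v_1=0$ equals $\Theta(\partial_1F|_{u_1=w})=0$. So the new chart is centered. ∎

### 4.3 Counting conditions

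We will test $F$ on the monomials with exponents in

$$
\mathcal A:=\{\alpha\in\mathbb N_0^s:\ |\alpha|\le s\}\ \cup\ \{\alpha\in\mathbb N_0^s:\ |\alpha|=s+1,\ \alpha_1=0,\ \alpha_2\le1\}.
$$

There are $B$ vectors with $|\alpha|\le d$. There are also $B$ pairs $(\alpha,a)\in\mathbb N_0^s\times\mathbb N_0$ with $|\alpha|+a<d$. Therefore

$$
\#\mathcal A\le B,\qquad\sum_{\alpha\in\mathcal A}(d-|\alpha|)=B. \tag{10}
$$

The movements of a chart that these tests can detect will be indexed by

$$
\mathcal B:=\{(1,\alpha):\alpha_1=0,\ |\alpha|\le s-1\}\ \cup\ \{(i,\alpha):2\le i\le s,\ \alpha_1=\dots=\alpha_i=0,\ |\alpha|\le s+1\}.
$$

Let $\iota(\alpha)$ be the first index $j$ with $\alpha_j>0$, and let $\iota(0)=s+1$.

**Lemma 8.** *If $e_1\ge\dots\ge e_s\ge e_{s+1}=0$, then*

$$
\ell(e):=\sum_{(i,\alpha)\in\mathcal B}\big(e_i-e_{\iota(\alpha)}\big)\ \le\ \sum_{\alpha\in\mathcal A}\big(|e|-e^T\alpha\big).
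$$

*Proof.* Both sides are linear in $e$. So it suffices to treat the vectors that consist of $l$ ones followed by zeros, where $1\le l\le s$. Put

$$
X=\binom{2s-3}{s-1},\qquad Y=\binom{2s-3}{s},\qquad Z=\binom{2s-2}{s+1}.
$$

The right-hand side equals $a_1+\dots+a_l$ with $a_i=\sum_{\alpha\in\mathcal A}(1-\alpha_i)$. The points with $|\alpha|\le s$ contribute

$$
\binom{2s}{s}-\binom{2s}{s+1}=\binom{2s-2}{s-1}-\binom{2s-2}{s+1}=2X-Z
$$

to each $a_i$. The rest of $\mathcal A$ consists of $Z$ points with $\alpha_2=0$ and $Y$ points with $\alpha_2=1$. For $i\ge3$, the sums of $\alpha_i$ over these two groups are $\binom{2s-2}{s}=X+Y$ and $X$. It follows that

$$
a_1=2X+Y,\qquad a_2=2X,\qquad a_i=0\quad(i\ge3).
$$

The left-hand side counts the pairs in $\mathcal B$ with $i\le l<\iota(\alpha)$. Their number is

$$
\ell_l=\binom{2s-1-l}{s-1}+(l-1)\binom{2s+1-l}{s+1}.
$$

We have $\ell_1=2X\le a_1$. Since $X$ is the largest binomial coefficient with upper index $2s-3$, we also have

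$$
\ell_2=2X+2Y+\binom{2s-3}{s+1}\le4X+Y=a_1+a_2 .
$$

Finally, when $l\ge2$ increases by one, the first term of $\ell_l$ decreases, and the second is multiplied by $\frac l{l-1}\cdot\frac{s-l}{2s+1-l}\le1$. Thus $\ell_l\le\ell_2$ for all $l\ge2$. ∎

**Lemma 9.** *Under Assumption 2, there is no centered chart.*

*Proof.* Suppose there is one. We write $\operatorname{len}$ for the length of an $R$-module divided by $q$. With this normalization, the cokernel of a non-singular square matrix $H$ over $R$ has length $\operatorname{ord}_t\det H$. Let $\operatorname{jet}:\mathcal O\to R^{\mathcal A}$ extract the coefficients of $u^\alpha$, $\alpha\in\mathcal A$. Define $\gamma\in\mathcal O^s$ by $\gamma_i=t\,\frac{\partial f}{\partial y_i}(t\phi,t)$, so that $\gamma^T\partial_j\phi=\partial_jF$.

*Step 1: Movements of the chart.* Consider the $R$-modules

$$
\mathcal N=\mathcal O_1\times\dots\times\mathcal O_s,\qquad\mathcal L=\{\xi\in\mathcal N:\ \partial_j\xi\in t^{e_j}\mathcal O^s\ \ \forall j\},
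$$

and put

$$
\Lambda:=t^mR^{\mathcal A}+\operatorname{jet}(\gamma^T\mathcal L)\subseteq R^{\mathcal A}.
$$

For a derivation $\theta$ of $\mathbb K$, conditions (C1)–(C3) give $\theta\phi\in\mathcal L$ and $\theta F\in t^m\mathcal O$. Since $(\theta f)(t\phi,t)=\theta F-\gamma^T\theta\phi$, we obtain

$$
\operatorname{jet}\big(P(t\phi,t)\big)\in\Lambda\qquad\text{for all }P\in\mathcal T_{\mathbb K}. \tag{11}
$$

*Step 2: The size of $\Lambda$.* We identify two kinds of movements that do not contribute to $\Lambda/t^mR^{\mathcal A}$.

The first kind is $\mathcal L_0:=(\operatorname{Jac}\phi)\mathcal N$. It is generated by the vectors $\xi=a\,\partial_l\phi\in\mathcal N$ with $a\in\mathcal O_l$. For $j\le l$, we have $\partial_j\xi=a\,\partial_l\partial_j\phi\in t^{e_j}\mathcal O^s$. For $j>l$, the vector $\xi$ itself lies in $t^{e_l}\mathcal O^s\subseteq t^{e_j}\mathcal O^s$. Hence $\mathcal L_0\subseteq\mathcal L$. Moreover, $\gamma^T\xi=a\,\partial_lF\in t^m\mathcal O$.

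For the second kind, let $\mathfrak n_i$ be the ideal $(u_{i+1},\dots,u_s)$ of $\mathcal O_i$, and put

$$
\mathcal I:=\mathfrak n_1^{\,s}\times\mathfrak n_2^{\,s+2}\times\dots\times\mathfrak n_s^{\,s+2}\subseteq\mathcal N,
$$

where the exponents denote powers of ideals. Write $\operatorname{Jac}\phi=U\operatorname{diag}(t^{e_1},\dots,t^{e_s})$. The matrices $U$ and $U^{-1}$ are upper triangular with unit diagonal, and their $i$-th rows have entries in $\mathcal O_i$. Therefore $U\mathcal N=\mathcal N$ and $U\mathcal I=\mathcal I$. For $\xi=Uw$ with $w\in\mathcal I$, we have

$$
\gamma^T\xi=\sum_jt^{-e_j}w_j\,\partial_jF .
$$

The terms with $j\ge2$ contain only monomials of degree at least $s+2$ in $u$. If $\partial_1F\in u_1\mathcal O$, the term with $j=1$ contains only monomials of degree at least $s+1$ that are divisible by $u_1$. So $\operatorname{jet}(\gamma^T\xi)=0$. If instead $e=0$, then $\mathcal I\subseteq\mathcal N=\mathcal L_0$.

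In both cases, $\Lambda/t^mR^{\mathcal A}$ is a quotient of $(\mathcal L+\mathcal I)/(\mathcal L_0+\mathcal I)$. The module $\mathcal N/\mathcal I$ is free, and a basis is given by the monomials $u^\alpha$ in component $i$ with $(i,\alpha)\in\mathcal B$. Since $U$ acts on it as an automorphism,

$$
\operatorname{len}\mathcal N/(\mathcal L_0+\mathcal I)=\sum_{(i,\alpha)\in\mathcal B}e_i .
$$

An element of $\mathcal N$ lies in $\mathcal L$ exactly if, for each $\alpha$, its coefficient of $u^\alpha$ is divisible by $t^{e_{\iota(\alpha)}}$. Thus

$$
\operatorname{len}\mathcal N/(\mathcal L+\mathcal I)=\sum_{(i,\alpha)\in\mathcal B}e_{\iota(\alpha)} .
$$

Subtraction gives $\operatorname{len}\Lambda/t^mR^{\mathcal A}\le\ell(e)$, and so

$$
\operatorname{len}R^{\mathcal A}/\Lambda\ \ge\ m\,\#\mathcal A-\ell(e). \tag{12}
$$

*Step 3: The number of conditions.* Identify $t$ with $y_d$. Let $V$ be the free $\mathbb K[t]$-module with basis $y_1^{\alpha_1}\cdots y_s^{\alpha_s}$, $\alpha\in\mathcal A$, and let

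$$
V'=\{P\in V:\ \operatorname{jet}(P(t\phi,t))\in\Lambda\}.
$$

This submodule contains $t^{\lceil m\rceil}V$, so it is free of full rank. Let $H$ be a basis matrix of $V'$.

Let $\Gamma$ be the matrix with columns $\operatorname{jet}((t\phi)^\alpha)$, $\alpha\in\mathcal A$. By (C1), the lexicographically largest monomial of $(t\phi)^\alpha$ is $u^\alpha$, and its coefficient is $t^{|\alpha|+e^T\alpha}$. Hence $\Gamma$ is triangular with these diagonal entries. The columns of $\Gamma H$ lie in $\Lambda$, so $\operatorname{ord}_t\det(\Gamma H)\ge\operatorname{len}R^{\mathcal A}/\Lambda$. Using (12), Lemma 8, (C3) and (10), we obtain

$$
\begin{aligned}
\dim_{\mathbb K}V/V'=\deg\det H\ \ge\ \operatorname{ord}_t\det H\ &\ge\ \sum_{\alpha\in\mathcal A}\big(m-|\alpha|-e^T\alpha\big)-\ell(e)\\
&\ge\ \sum_{\alpha\in\mathcal A}\big(m-|e|-|\alpha|\big)\ >\ B-1 .
\end{aligned}
$$

So $\dim_{\mathbb K}V/V'\ge B$.

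Let $V_a\subset V$ consist of the elements of degree less than $a$ in $t$. Because $V_{a+1}=V_1+tV_a$, the images of the spaces $V_a$ in $V/V'$ grow strictly until they fill $V/V'$. Hence $V'\cap V_B$ has codimension at least $B$ in $V_B$. On the other hand, $V_B\subseteq\mathcal P_D(\mathbb K)$ since $D\ge B+d-1$, and $\mathcal T_{\mathbb K}\cap V_B\subseteq V'$ by (11). This contradicts (7). ∎

We can now combine the lemmas.

**Theorem 2.** *Let $d\ge3$. If the coefficients of $f\in\mathcal P_D(\mathbb C)$ generate a field of transcendence degree greater than $M-B$ over $\mathbb Q$, then $f$ is mild. Consequently, the non-mild polynomials in $\mathcal P_D$ lie in a countable union of submanifolds of dimension at most $M-B$.*

*Proof.* If $Q_f(0)\ne0$, then $c(f)=\infty$. Otherwise, Assumption 2 holds. By Lemmas 6, 7 and 9, every divisor in Fact C satisfies

$$
N_E\le\operatorname{ord}_E(f\circ\pi)\le A_E-q_E/B .
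$$

Together with (8), this gives $A_E/N_E\ge1+\frac1{2B(B-2)}>\kappa$. So $f$ is mild.

A non-mild polynomial thus lies on an algebraic variety of dimension at most $M-B$ that is defined over $\mathbb Q$. There are countably many such varieties. The real points of each form a finite union of submanifolds of dimension at most $M-B$. ∎

**Remark 2.** The only property of $D$ used in this chapter is $D\ge B+d-1$. Combine Theorem 2 with the observation that opens this chapter and with the criterion of Cluckers and Mustață [2019]. For $d\geq3$ and all such $D$, it follows that the complex polynomials with a non-rational singularity at the origin have codimension exactly $\binom{2d-1}{d}$.

## 5 The dimension threshold

We are now able to prove the main result.

**Theorem 3.** *Let Assumption 1 hold, and let $n^*(d)=\binom{2d-1}{d}-d$.*

1. *If $n<n^*(d)$, the regular tuples form an open and dense subset of $\mathcal G$. More precisely, for every $\mathbf g\in\mathcal G$, the tuple $(g_j(x,\delta)+P_j(\delta))_j$ is regular for Lebesgue-almost all $(P_1,\dots,P_{\mathcal J})\in\mathcal P_D^{\mathcal J}$. For every regular tuple, $\varphi$ is continuously differentiable on a neighborhood of $\mathcal X$, and $\nabla\varphi_\beta\to\nabla\varphi$ uniformly on $\mathcal X$.*
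2. *If $n\ge n^*(d)$, there is a non-empty open set of tuples $\mathbf g\in\mathcal G$ for each of which $\varphi$ fails to be locally Lipschitz continuous at some interior point of $\mathcal X$.*

*Proof.* **Part 1.** The hypothesis means $n+d<B$, and it forces $d\ge3$. In view of Lemma 1 and Theorem 1, only the statement about almost all perturbations remains to be shown. Density follows from it.

If $T_{x,\delta}(g_j+P_j)=f$, then

$$
P_j=(f-T_{x,\delta}g_j)(\,\cdot-\delta), \tag{13}
$$

and the right-hand side is a smooth function of $(x,\delta,f)$. By Theorem 2, the polynomials $P_j$ for which (R1) fails somewhere lie in countably many smooth images of manifolds of dimension at most $n+d+M-B<M$. They form a null set.

For (R2), note that $\dim\mathcal P_{D-1}\le M-(D+1)\le M-B$. The set $\mathcal W$ is the closure of a semialgebraic set of dimension at most $2M-B$. It is therefore semialgebraic with the same bound on its dimension. By (13), the pairs $(P_i,P_j)$ that violate the first part of (R2) lie in finitely many smooth images of manifolds of dimension at most $n+d+2M-B<2M$. They form a null set as well.

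Finally, let $(f_1,f_2)\in\mathcal W$ with $f_1=T_{x,\delta}b_l$. Then $f_1(0)=0$, and so $\nabla f_1(0)\ne0$. The map $a\mapsto[af_1]_D$ is thus injective on $\mathcal P_{D-1}$. Hence the factors $a$ stay bounded along any sequence that approximates $(f_1,f_2)$ in the definition of $\mathcal W$. It follows that $f_2=[af_1]_D$ for some $a\in\mathcal P_{D-1}$. By (13), a polynomial $P_j$ that violates the second part of (R2) is a smooth function of $(x,\delta,a)$. These variables range over a space of dimension at most $n+d+M-B<M$, which again gives a null set.

**Part 2.** The density is positive at one of its continuity points. After translations, we may assume that $0\in\operatorname{int}\mathcal X$ and that $\rho$ is bounded below by a positive constant near $\delta=0$.

Let $m_1=1,m_2,\dots,m_{n^*}$ be the monomials of degree less than $d$ other than $\delta_1^{d-1},\dots,\delta_d^{d-1}$. Define

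$$
H(\delta)=\delta_1^d+\dots+\delta_{d-1}^d-\delta_d^d,\qquad g^0_1(x,\delta)=H(\delta)+\sum_{i=1}^{n^*}x_im_i(\delta),\qquad g_j^0=1\quad(j\ge2).
$$

Set $x_i=0$ for $i>n^*$. Consider the map that sends $(x_1,\dots,x_{n^*},\delta)\in\mathbb R^B$ to the Taylor polynomial of degree $d-1$ of $g_1^0(x,\delta+\cdot)$. It vanishes at the origin. Its partial derivatives there are the $m_i(y)$ and the $\pm d\,y_i^{d-1}$, which form a basis of $\mathcal P_{d-1}$. So this zero is non-degenerate and persists under perturbations.

For every $\mathbf g$ close to $\mathbf g^0$, we therefore find $(x^*,\delta^*)$ close to the origin with

$$
g_1(x^*,\delta^*+y)=H^*(y)+O(\|y\|^{d+1}),
$$

where $H^*$ is a form of degree $d$ close to $H$. We may also assume that $\partial g_1/\partial x_1\ge1/2$ and $g_j>0$ for $j\ge2$ on $\mathcal X\times\Delta$.

Let $\mathbf e_i$ denote the unit vectors. Let $\mathcal Z$ be a thin cylinder of parallel segments around the segment from $\mathbf e_1$ to $\mathbf e_d$. We choose it inside $\{1/2\le\|y\|<2\}$, with $H>1/2$ on one end face and $H<-1/2$ on the other. For all small $\sigma>0$, the function

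$$
y\mapsto\sigma^{-d}g_1(x^*,\delta^*+\sigma y)
$$

changes sign on each segment, and its Lipschitz constant on $\mathcal Z$ is bounded independently of $\sigma$. If $\epsilon\le\sigma^d$, the set $\{|g_1(x^*,\cdot)|\le\epsilon\}$ therefore has volume at least $C^{-1}\sigma^d(\epsilon/\sigma^d)=\epsilon/C$ within $\delta^*+\sigma\mathcal Z$.

The cylinders with $\sigma=4^{-k}$ are disjoint, and the number of admissible $k$ is of order $\log(1/\epsilon)$. Using the monotonicity of $g_1$ in $x_1$, we obtain for small $\epsilon$

$$
\varphi(x^*+3\epsilon\mathbf e_1)-\varphi(x^*-3\epsilon\mathbf e_1)\ \ge\ \mathbb P\big(|g_1(x^*,\delta)|\le\epsilon\big)\ \ge\ \frac1C\,\epsilon\log\frac1\epsilon .
$$

Hence $\varphi$ is not Lipschitz continuous on any neighborhood of $x^*$. ∎

**Remark 3.** In part 2, no choice of smoothing can help. If continuously differentiable functions converge pointwise to $\varphi$, their gradients cannot be uniformly bounded near $x^*$, since otherwise $\varphi$ would be Lipschitz continuous there.

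## 6 Conclusion

For smooth joint chance constraints with $d\ge2$ random parameters and a bounded, compactly supported, piecewise continuous density, Lipschitz continuity and continuous differentiability of the probability function are generic in exactly the same dimensions, namely for $n<\binom{2d-1}{d}-d$. For generic constraints in this range, the gradients of the smoothed probabilities converge uniformly. Every accumulation point of stationary points of the smoothed and penalized problems is then a KKT-point of the original problem or a stationary point of the probability itself. No convexity of the constraints is needed.

A genericity theorem does not certify a particular structured model. Such a model has to be checked against Definition 2, for instance by means of Remark 1. Three questions remain open: the threshold for higher derivatives of $\varphi$, the growth conditions needed for unbounded supports, and the corresponding theory for piecewise smooth constraints such as those of gas networks.

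## References

- A. Aizenbud and N. Avni. Representation growth and rational singularities of the moduli space of local systems. *Inventiones Mathematicae*, 204:245–316, 2016.
- V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko. *Singularities of Differentiable Maps, Volume I*. Birkhäuser, 1985.
- D. Bernhard, F. Liers, and M. Stingl. Single and joint chance-constrained optimization with continuous distributions. Preprint, SFB/Transregio 154, 2024.
- D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel Journal of Mathematics*, 168:291–316, 2008.
- R. Cluckers and M. Mustață. An invariant detecting rational singularities via the log canonical threshold. arXiv:1901.08111, 2019.
- T. de Fernex, L. Ein, and M. Mustață. Multiplicities and log canonical threshold. *Journal of Algebraic Geometry*, 13:603–615, 2004.
- J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Annales Scientifiques de l'École Normale Supérieure*, 34:525–556, 2001.
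- T. Eckl and A. Pukhlikov. On the locus of non-rigid hypersurfaces. arXiv:1210.3715, 2012.
- I. Glazer, Y. I. Hendel, and S. Sodin. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.
- M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146:225–240, 1987.
- A. Hantoute, R. Henrion, and P. Pérez-Aros. Subdifferential characterization of probability functions under Gaussian distribution. *Mathematical Programming*, 174:167–194, 2019.
- R. Henrion and A. Möller. A gradient formula for linear chance constraints under Gaussian distribution. *Mathematics of Operations Research*, 37:475–488, 2012.
- H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. *Annals of Mathematics*, 79:109–326, 1964.
- L. J. Hong, Y. Yang, and L. Zhang. Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. *Operations Research*, 59:617–630, 2011.
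- H. Th. Jongen, P. Jonker, and F. Twilt. *Nonlinear Optimization in Finite Dimensions*. Kluwer, 2000.
- A. Kibzun and S. Uryasev. Differentiability of probability function. *Stochastic Analysis and Applications*, 16:1101–1128, 1998.
- A. Prékopa. *Stochastic Programming*. Kluwer, 1995.
- A. Reiser. Pushforwards of measures on real varieties under maps with rational singularities. arXiv:1807.00079, 2018.
- F. Shan, L. Zhang, and X. Xiao. A smoothing function approach to joint chance-constrained programs. *Journal of Optimization Theory and Applications*, 163:181–199, 2014.
- B. Teissier. Cycles évanescents, sections planes et conditions de Whitney. *Astérisque*, 7–8:285–362, 1973.
- S. Uryasev. Derivatives of probability functions and some applications. *Annals of Operations Research*, 56:287–311, 1995.
- W. van Ackooij, C. Chiu, W. de Oliveira, and P. Pérez-Aros. Lipschitz gradient guarantees for probability functions and a new algorithm for probability maximization. Preprint, Optimization Online, 2026.
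- W. van Ackooij and R. Henrion. (Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution. *SIAM/ASA Journal on Uncertainty Quantification*, 5:63–87, 2017.
- W. van Ackooij and P. Pérez-Aros. Gradient formulae for nonlinear probabilistic constraints with non-convex quadratic forms. *Journal of Optimization Theory and Applications*, 185:239–269, 2020.
- Y. Yomdin. $C^k$-resolution of semialgebraic mappings. Addendum to "Volume growth and entropy". *Israel Journal of Mathematics*, 57:301–317, 1987.
- Z. Zhuang. Birational superrigidity and K-stability of Fano complete intersections of index 1. *Duke Mathematical Journal*, 169:2205–2229, 2020.
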